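# A Shell Theorem for the Inverse Divergence and Sharp Conditions for Consistent Robust Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the inverse divergence, the $f$-separable estimating equation is known to be unbiased for multivariate inverse Gaussian type (MIGT) distributions. This paper determines when it also yields a consistent and robust estimator, for concave, continuously differentiable $f$ and a known nuisance parameter. We first prove that Newton's shell theorem holds exactly for the inverse divergence. It follows that, in dimension $d$, the loss identifies the mean of every MIGT distribution if and only if $t^{d/2}f'(t)$ is strictly increasing. The minimizer of such a loss can have a positive breakdown point if and only if $d\ge3$, and we determine that point. For $d=2$, a suitably selected root has a positive breakdown point. For $d=1$, no estimator that is Fisher consistent on the whole family has one. Under smoothness and compactness assumptions, we also characterize the Bregman divergences that admit a shell theorem.

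## I. Introduction

M-estimation limits the effect of outliers by replacing the negative log-likelihood with a loss that grows more slowly. The new loss is often nonconvex, and an unbiased estimating equation then no longer guarantees consistency. Freedman and Diaconis [3] showed this for symmetric multimodal location models. The usual remedy is to assume a convex loss or a unimodal model [3]–[6].

The $f$-separable Bregman distortion measures [2], [7] are losses obtained by applying an increasing function $f$ to a Bregman divergence. For the inverse divergence, Kobayashi and Watanabe [1] proved that the estimating equation needs no bias correction under the inverse Gaussian type (IGT) distributions and their multivariate version (MIGT). The generating function of the model and the function $f$ are restricted only by an integrability condition. For consistency and for small latent bias under heavy contamination, they refer to earlier work.

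This paper determines how far those two properties extend over the MIGT family. Our main tool is an identity for the weight $t^{-d/2}$: if all the mass lies outside a divergence ball around the true parameter, the estimating equation is unbiased at *every* point of that ball. For concave, continuously differentiable $f$, this gives a necessary and sufficient condition for Fisher consistency on the whole family. The condition is a lower bound on the decay of $f'$, and it leads to the three regimes in Table I.

**Table I.** Existence of an estimator that is Fisher consistent on the MIGT family and has a positive breakdown point

| Dimension | Minimizer of the loss ($f$ as in Assumption 1) | Arbitrary estimator |
|---|---|---|
| $d=1$ | No (Corollary 1) | No (Theorem 4) |
| $d=2$ | No (Corollary 1) | Yes (Theorem 4) |
| $d\ge3$ | Yes (Corollary 1) | Yes |

## II. $f$-Separable Bregman Distortion Measures

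### A. Problem setting and loss function

Let $\Theta=(0,\infty)^d$ and $m=d/2$, and fix known $\lambda_1,\dots,\lambda_d>0$. The Bregman divergence of a convex function $\phi$ is $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle\nabla\phi(\theta),x-\theta\rangle$. The choice $\phi(x)=\sum_j\lambda_j/x_j$ gives the inverse divergence

$$D(x,\theta)=\sum_{j=1}^d\frac{\lambda_j(x_j-\theta_j)^2}{\theta_j^2x_j}=\sum_{j=1}^d\lambda_j\Big(\frac{x_j}{\theta_j^2}-\frac2{\theta_j}+\frac1{x_j}\Big).\tag{1}$$

The last expression extends continuously to $\theta\in\bar\Theta=(0,\infty]^d$. It also shows that

$$1+D(x,\theta)\asymp\sum_j(x_j+1/x_j),\tag{2}$$

with constants that are uniform over $x\in\Theta$ and over $\theta$ in a compact subset of $\Theta$.

**Definition 1 (MIGT distribution [1]).** Let $\mu(dx)=\prod_j\sqrt{\lambda_j/(\pi x_j^3)}\,dx$. A *generator* is a Borel function $g\ge0$ with $\int_0^\infty g(t)t^{m-1}dt=\Gamma(m)$. The MIGT distribution is

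$$P_{\theta,g}(dx)=g(D(x,\theta))\,\mu(dx).$$

Its mean exists and equals $\theta$ [1]. For $d=1$, it is the IGT distribution [8].

Given independent observations $x^{(1)},\dots,x^{(n)}$ from $P=P_{\theta^*,g}$, let $\hat\theta_n$ be any minimizer over $\Theta$ of

$$L(\theta)=\frac1n\sum_{i=1}^nf(D(x^{(i)},\theta)).$$

**Assumption 1.** The function $f$ is continuously differentiable, concave, nondecreasing and nonconstant on $[0,\infty)$, and $f(0)=0$.

A minimizer exists. Indeed, if $x$ lies in a compact box, projecting $\theta$ coordinatewise onto that box does not increase $D(x,\theta)$.

Throughout, we write

$$S=D(x,\theta^*),\quad T=D(x,\theta),\quad\delta=D(\theta,\theta^*),\quad\xi=\nabla\phi(\theta)-\nabla\phi(\theta^*).$$

The three-point identity for Bregman divergences reads

$$S-T=\delta+\langle\xi,x-\theta\rangle.\tag{3}$$

### B. Conditions for consistency and robustness

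For a distribution $H$ on $\Theta$ with finite mean, set

$$R_H(\theta)=\mathbb E_H[f(T)-f(S)],\qquad\Psi_H(\theta)=\mathbb E_H[f'(T)(X-\theta)].$$

We omit the subscript when $H=P$. Since $0\le f'\le f'(0)$ and $T-S$ is affine in $x$, dominated convergence shows that $R_H$ is finite and continuous on $\bar\Theta$. It also shows that $\Psi_H$ is continuous on $\Theta$ and that

$$\nabla R_H=-\nabla^2\phi\;\Psi_H.\tag{4}$$

**Definition 2.** A *functional* $\vartheta$ assigns a subset of $\Theta$ to each distribution with finite mean.

- It is *Fisher consistent* if $\vartheta(P_{\theta,g})=\{\theta\}$ for all $\theta$ and $g$.
- It *tolerates* $\varepsilon\in(0,1)$ at $P$ if there is a compact $K\subset\Theta$ such that $\emptyset\ne\vartheta((1-\varepsilon)P+\varepsilon Q)\subseteq K$ for every $Q$ with finite mean.
- Its *breakdown point* $\varepsilon^*$ at $P$ is the supremum of the tolerated $\varepsilon$, or $0$ if there are none.

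The *minimizer* is the functional $\vartheta(H)=\arg\min_\Theta R_H$. It does not depend on the reference point $\theta^*$.

### C. Existing results

Under Assumption 1, the integrability conditions of [1, Theorems 1 and 2] hold automatically. Hence $\Psi(\theta^*)=0$ for every generator. This neither excludes other roots nor shows that $\theta^*$ minimizes $R$. In the latent bias theorem of [2], consistency at the uncontaminated model is one of the assumptions.

For univariate location, identifiability is known for convex losses and for symmetric unimodal densities [3], [4]. Related results cover log-gamma regression [5] and unimodal elliptical errors [6]. For the squared distance, Newton's theorem states that a uniform spherical shell exerts no force in its interior [9, Ch. 9]. Its proof uses rotational symmetry, which the inverse divergence lacks. We know of no earlier version for this divergence.

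## III. Conditions under Inverse Divergence

### A. Shell theorem

For $0\le u<1$, define $\gamma(u)\in\Theta$ and $r(u)$ by

$$\nabla\phi(\gamma(u))=\nabla\phi(\theta^*)+u\xi,\qquad r(u)=\delta-\frac{D(\theta,\gamma(u))}{1-u}.$$

Explicitly, $\gamma_j(u)^{-2}=(1-u)(\theta_j^*)^{-2}+u\theta_j^{-2}$.

**Theorem 1.** For all $d\ge1$ and $\theta^*,\theta\in\Theta$, we have $0\le r(u)\le\delta$ and

$$\int h(S)\frac{x-\theta}{T^m}\,d\mu=\frac1{\Gamma(m)}\int_0^1h(r(u))\,\frac{\gamma(u)-\theta}{1-u}\,u^{m-1}du\tag{5}$$

for every Borel function $h$ for which both integrals converge absolutely. In particular, if $h=0$ on $[0,\delta]$ and the left-hand side converges absolutely, then

$$\int h(S)\,T^{-d/2}(x-\theta)\,d\mu=0.\tag{6}$$

*Proof.* The function $(1-u)S+uT-D(x,\gamma(u))$ has zero gradient in $x$. Evaluating it at $x=\theta$ gives

$$(1-u)S+uT=D(x,\gamma(u))+(1-u)r(u).\tag{7}$$

Setting $x=\gamma(u)$ shows that $r(u)\ge0$, and $r(u)\le\delta$ by definition.

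Let $\sigma>0$. The function $e^{-\sigma S}T^{-m}\|x-\theta\|$ is $\mu$-integrable. Near $\theta$, it is $O(\|x-\theta\|^{1-d})$. Elsewhere, $T$ is bounded away from zero and Lemma 1 (Appendix C) applies. We may therefore insert

$$T^{-m}=\frac1{\Gamma(m)}\int_0^\infty\alpha^{m-1}e^{-\alpha T}d\alpha$$

and exchange the integrals.

With $u=\alpha/(\alpha+\sigma)$, identity (7) becomes $\sigma S+\alpha T=(\alpha+\sigma)D(x,\gamma(u))+\sigma r(u)$. Lemma 1 at the parameter $\gamma(u)$ then gives

$$\int e^{-\sigma S-\alpha T}(x-\theta)\,d\mu=(\alpha+\sigma)^{-m}e^{-\sigma r(u)}(\gamma(u)-\theta).$$

Since $\alpha^{m-1}(\alpha+\sigma)^{-m}d\alpha=u^{m-1}(1-u)^{-1}du$, we obtain (5) for $h(s)=e^{-\sigma s}$. The right-hand side converges absolutely because $(\gamma(u)-\theta)/(1-u)$ is bounded.

Each side of (5) integrates $h$ against an $\mathbb R^d$-valued measure on $[0,\infty)$. The two measures have the same Laplace transform, so they coincide. Truncation and dominated convergence give (5) for general $h$. ∎

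Identity (7) is the standard computation behind the Rényi divergence of an exponential family [10], and the substitution is the Schwinger–Feynman parametrization. The decisive point is that the factor $(\alpha+\sigma)^{-m}$ leaves $\sigma$ only in the exponent.

### B. Consistency

**Theorem 2.** Under Assumption 1, fix $d\ge1$ and $\theta^*\in\Theta$, and let $w(t)=t^{d/2}f'(t)$. The following are equivalent.

1. The function $w$ is strictly increasing.
2. For every generator, $\theta^*$ is the only root of $\Psi$ in $\Theta$.
3. For every generator, $\theta^*$ is the only minimizer of $R$ in $\Theta$.

If these hold, then $\hat\theta_n\to\theta^*$ almost surely for every generator.

If $w$ is not even nondecreasing, there is a smooth, compactly supported generator for which $\theta^*$ is a strict local *maximum* of $R$. For that generator, $\hat\theta_n$ almost surely stays outside a fixed neighborhood of $\theta^*$ for all large $n$.

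*Proof.* Assume statement 1, so that $f'>0$, and let $\theta\ne\theta^*$. By (3),

$$-\langle\xi,\Psi(\theta)\rangle=\mathbb E[f'(T)(T-S+\delta)].$$

On $\{S\le\delta\}$, the integrand is positive except at $x=\theta$.

To treat $\{S>\delta\}$, let $A_k=\{\delta+1/k\le S\le k\}$. This set is compact and does not contain $\theta$. Apply (6) with $h(s)=g(s)w(s-\delta)$ on $[\delta+1/k,k]$ and $h=0$ elsewhere, and take the inner product with $\xi$. This gives $\mathbb E[w(S-\delta)T^{-m}(T-S+\delta);A_k]=0$. Therefore

$$\mathbb E[f'(T)(T-S+\delta);A_k]=\mathbb E\Big[\frac{\{w(T)-w(S-\delta)\}\{T-(S-\delta)\}}{T^m};A_k\Big].$$

The integrand on the right is positive outside the hyperplane $\langle\xi,x-\theta\rangle=0$, which is a null set. Let $k\to\infty$, using dominated convergence on the left and monotone convergence on the right. Adding the two regions gives

$$\langle\nabla\phi(\theta)-\nabla\phi(\theta^*),\Psi(\theta)\rangle<0\qquad(\theta\in\Theta\setminus\{\theta^*\}).\tag{8}$$

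This proves statement 2.

Now let $\theta\in\bar\Theta\setminus\{\theta^*\}$, with the convention $1/\infty=0$. The path $\gamma(u)$ stays in $\Theta$ for $u<1$ and tends to $\theta$ as $u\to1$. By (4) and (8),

$$\frac{d}{du}R(\gamma(u))=-\langle\xi,\Psi(\gamma(u))\rangle>0\qquad(0<u<1).$$

Hence

$$R>0\quad\text{on }\bar\Theta\setminus\{\theta^*\},\tag{9}$$

which proves statement 3. The converse implications and the assertions about $\hat\theta_n$ are proved in Appendix A. ∎

### C. Breakdown point and latent bias

We say that distributions $Q_k$ *escape* if $Q_k(B)\to0$ for every compact $B\subset\Theta$. By (2), this means that the divergence of the outliers from $\theta^*$ tends to infinity in probability, which is the notion of outlier used in [2].

**Theorem 3.** Under Assumption 1, consider the minimizer at any MIGT distribution $P$.

(a) If $f$ is unbounded, then $\varepsilon^*=0$.

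(b) Suppose that $f$ is bounded, scaled so that $f(\infty)=1$, and that $w$ is strictly increasing. Then

$$\varepsilon^*=\frac\Delta{1+\Delta}>0,\qquad\Delta=\sup_{K\subset\Theta\text{ compact}}\ \inf_{\Theta\setminus K}R.$$

If $\varepsilon<\varepsilon^*$ and the $Q_k$ escape, the minimizers at $(1-\varepsilon)P+\varepsilon Q_k$ converge to $\theta^*$. If $\varepsilon>\varepsilon^*$, this fails for some escaping sequence.

*Proof.* Let $H=(1-\varepsilon)P+\varepsilon Q$. If $Q$ is the point mass at $y$, then

$$R_H(\theta)-R_H(y)=(1-\varepsilon)\{R(\theta)-R(y)\}+\varepsilon f(D(y,\theta)).\tag{10}$$

By (2), as $y$ leaves every compact subset of $\Theta$, $D(y,\theta)\to\infty$ uniformly for $\theta$ in any compact $K\subset\Theta$.

(a) Take $y=(k,\dots,k)$ and let $k\to\infty$. The value $R(y)$ stays bounded because $R$ is continuous on $\bar\Theta$. Thus (10) is eventually positive throughout $K$, and $K$ contains no minimizer.

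(b) Let $z(\theta)=2\sum_j\lambda_j/\theta_j$. As $z\to\infty$, we have $T\to\infty$ for each $x$, so $R\to1-\mathbb Ef(S)>0$. The sets $\{z\le M\}$ are compact in $\bar\Theta$. Together with (9), this gives $\Delta>0$.

Suppose that $(1-\varepsilon)\Delta>\varepsilon$. Choose a compact $K\ni\theta^*$ with $(1-\varepsilon)\inf_{\Theta\setminus K}R>\varepsilon$. Since $R_Q\ge-1$, we have $R_H>0=R_H(\theta^*)$ outside $K$ for every $Q$. Hence $\varepsilon$ is tolerated. If the $Q_k$ escape, then $R_{Q_k}\to0$ uniformly on $K$, and (9) shows that the minimizers converge to $\theta^*$.

Suppose instead that $(1-\varepsilon)\Delta<\varepsilon$. Choose $y_k$ leaving every compact set with $R(y_k)\to\Delta$. On any compact $K$, (10) is at least $\varepsilon-(1-\varepsilon)\Delta-o(1)$. Hence $K$ eventually contains no minimizer. ∎

The comparison in part (b) follows Huber's analysis of bounded location losses [11]. Part (a) contrasts with the location case, where an unbounded loss can have breakdown point $1/2$.

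**Corollary 1.** There exists a function $f$ satisfying Assumption 1 whose minimizer is Fisher consistent and has a positive breakdown point at some MIGT distribution if and only if $d\ge3$. For $d\ge3$ and any $a>0$, the function

$$f_a(t)=1-(1+t/a)^{1-d/2}$$

has these properties at every MIGT distribution, and

$$\Delta\ge1-\mathbb Ef_a(S)-\max_j\sqrt{a\theta_j^*/\lambda_j}.\tag{11}$$

*Proof.* By Theorem 2, Fisher consistency forces $f'(1)>0$ and the lower bound

$$f'(t)\ge f'(1)\,t^{-d/2}\qquad(t\ge1).$$

For $d\le2$, this makes $f$ unbounded, and Theorem 3(a) applies. For $d\ge3$, the function $f_a$ has $w(t)\propto(t/(t+a))^m$, so Theorems 2 and 3(b) apply.

For (11), consider a sequence leaving every compact subset of $\Theta$. Along a subsequence, either $z\to\infty$, in which case $R\to1-\mathbb Ef_a(S)$, or the sequence converges in $\bar\Theta$ to a point with some $\theta_j=\infty$. At such a point, $T\ge\lambda_j/x_j$, so

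$$1-f_a(T)\le(1+T/a)^{-1/2}\le\sqrt{ax_j/\lambda_j}.$$

Jensen's inequality and $\mathbb EX_j=\theta_j^*$ complete the proof. ∎

The distribution of $S$ depends only on $g$ and $d$. For a fixed generator, (11) therefore shows that $\varepsilon^*\to1/2$ when $a\to\infty$ and $a\max_j\theta_j^*/\lambda_j\to0$.

The two remaining dimensions behave differently once other estimators are allowed.

**Theorem 4.**

(a) For $d=1$, every Fisher consistent functional has breakdown point zero at every IGT distribution.

(b) For $d=2$, take $f(t)=\log(1+t)$, and let $\vartheta(H)$ consist of the roots of $\Psi_H$ with the smallest value of $\sum_j|\log\theta_j|$. This functional is Fisher consistent and has a positive breakdown point at every MIGT distribution.

*Proof.* (a) Let $p$ be any probability density on $(0,\infty)$ with finite mean $\nu$. For $\theta>0$, define

$$p_\theta(x)=\frac\theta{\theta+\nu}\Big\{p(x)+\frac{\theta^3}{x^3}\,p\Big(\frac{\theta^2}x\Big)\Big\}.$$

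The substitution $y=\theta^2/x$ shows that the second term in braces has mass $\nu/\theta$ and first moment $\theta$. Thus $p_\theta$ is a contamination of $p$ with proportion $\nu/(\theta+\nu)$.

The function $x^{3/2}p_\theta(x)$ is invariant under $x\mapsto\theta^2/x$, and the level sets of $D(\cdot,\theta)$ are exactly the sets $\{x,\theta^2/x\}$. Hence $p_\theta$ is an IGT density with mean $\theta$, and a Fisher consistent functional must return $\theta$. Letting $\theta\to\infty$ sends this value to infinity while the contamination tends to zero.

(b) Here $w(t)=t/(1+t)$, so Theorem 2 gives Fisher consistency. Let $K\subset\Theta$ be a closed Euclidean ball centered at $\theta^*$. By (9), $R\ge b$ on $\partial K$ for some $b>0$. By (2), there is a constant $C$ such that $|f(T)-f(S)|\le C$ for all $x\in\Theta$ and $\theta\in K$.

If $(1-\varepsilon)b>\varepsilon C$, then $R_H>0=R_H(\theta^*)$ on $\partial K$ for every $H=(1-\varepsilon)P+\varepsilon Q$. So $R_H$ has a local minimum inside $K$, which is a root of $\Psi_H$. The set of roots is closed in $\Theta$, and $\sum_j|\log\theta_j|$ has compact sublevel sets. Hence $\vartheta(H)$ is nonempty and lies in a compact set independent of $Q$. ∎

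Part (a) is an obstruction of Bahadur–Savage type [12]. The construction shows that IGT distributions approximate, in total variation, every density with finite mean. The reflection it uses is familiar from inverse Gaussian sampling [13].

### D. Discussion

The Laplacian of $y\mapsto f(\|y\|^2)$ is $4t^{1-m}w'(t)$ at $t=\|y\|^2$. Monotonicity of $w$ is thus the subharmonicity condition that classical potential theory suggests for spherical models. Theorem 2 shows that the same condition is exact for the asymmetric divergence (1).

Theorem 2 also settles the two families of losses proposed in [2].

- For $f'(t)=(t+a)^{\beta-1}$ with $a>0$ and $\beta\le1$, the estimator is consistent for every generator exactly when $\beta\ge1-d/2$.
- For $f'(t)=e^{-\alpha t}$, it is inconsistent for some generator, for every $\alpha>0$ and every $d$.

Inconsistency occurs even in a model named in [1]. The generalized IGT mixture of that paper has density proportional to $(x^{-1}+\theta^*x^{-2})g(S)$. Since

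$$\frac{(x+\theta^*)^2}x=\frac{(\theta^*)^2}\lambda\Big(S+\frac{4\lambda}{\theta^*}\Big),$$

it is the IGT distribution with generator $\tilde g(t)\propto g(t)\sqrt{t+4\lambda/\theta^*}$.

Take $g(t)=e^{-t/2}$, which gives the generalized inverse Gaussian mixture, and let $\theta^*>4\lambda$. Then $\tilde g'(0)>0$. The probability measure $\alpha^{1/2}e^{-\alpha T}\mu$ concentrates at $\theta$ as $\alpha\to\infty$. For $f'(t)=e^{-\alpha t}$, it follows that

$$\alpha^{3/2}R(\theta)\to\tilde g(0)-\tilde g(\delta),$$

which is negative for small $\delta>0$. By Appendix A, the estimator is inconsistent for all large $\alpha$, although its estimating equation is unbiased.

## IV. Extension to Other Bregman Divergences

In this section, $S$, $T$ and $\delta$ are defined from a general divergence $d_\phi$, and $\mu$ is a general reference measure.

**Assumption 2.** The function $\phi$ is smooth with positive definite Hessian on an open convex set $\chi\subseteq\mathbb R^d$, and $\mu$ has a smooth positive density on $\chi$. For every $t$ and every compact $K\subset\chi$, the set $\{x\in\chi:\min_{\theta\in K}d_\phi(x,\theta)\le t\}$ is compact.

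**Theorem 5.** Under Assumption 2, the following are equivalent.

1. There is a smooth $\omega:(0,\infty)\to(0,\infty)$ such that $\int h(S)\,\omega(T)(x-\theta)\,d\mu=0$ for all $\theta^*,\theta\in\chi$ and all $h\in C_c^\infty(\delta,\infty)$.
2. There is a constant $C$ such that $\mu\{x:d_\phi(x,\theta)\le t\}=Ct^{d/2}$ for all $\theta\in\chi$ and $t>0$.

In this case, $\omega(t)$ is proportional to $t^{-d/2}$.

The proof is given in Appendix B. The Mahalanobis distance and the inverse divergence satisfy statement 2. The Itakura–Saito distance does not, for any admissible $\mu$. Indeed, letting $t\to0$ forces $\mu(dx)\propto dx/x$, and

$$\int e^{-\alpha d_\phi(x,\theta)}\frac{dx}x=e^\alpha\alpha^{-\alpha}\Gamma(\alpha)$$

is not a multiple of $\alpha^{-1/2}$. That distance needs no bias correction [2], so the shell property is strictly stronger than unbiasedness.

## V. Conclusion

We proved a shell theorem for the inverse divergence and used it to pass from unbiasedness to consistency. For known $\lambda$ and $f$ satisfying Assumption 1, the loss identifies the mean of every MIGT distribution exactly when $t^{d/2}f'(t)$ is strictly increasing. Its minimizer can then have a positive breakdown point exactly when $d\ge3$. In dimension two, selecting a root restores robustness. In dimension one, a robust and Fisher consistent estimator requires a restriction on the generator. Joint estimation of $\lambda$ is not treated here.

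## Appendix A: Detailed Proof of Theorem 2

Let $R_n=L-L(\theta^*)$. On a compact subset of $\bar\Theta$, the summand $f(T)-f(S)$ is continuous in $\theta$ and is bounded in absolute value by a multiple of $1+\|x\|$. The uniform strong law of large numbers therefore gives $R_n\to R$ uniformly on such sets, almost surely.

In particular, suppose that $R(\theta^\circ)<0$ for some $\theta^\circ\in\Theta$. Choose a compact neighborhood of $\theta^*$ on which $R>R(\theta^\circ)/2$. Then $\hat\theta_n$ almost surely lies outside it for all large $n$.

**Convergence under statement 1.** Let $z=2\sum_j\lambda_j/\theta_j$. The set $\{z\le M\}$ is compact in $\bar\Theta$, and $R_n(\hat\theta_n)\le0$. By (9) and uniform convergence, it suffices to find $M$ such that

$$\liminf_{n\to\infty}\ \inf_{z>M}R_n>0\quad\text{almost surely}.\tag{12}$$

Suppose that $f$ is bounded. For each $x$, the quantity $\inf_{z>M}f(T)$ increases to $f(\infty)$ as $M\to\infty$. Also $\mathbb Ef(S)<f(\infty)$, because $f'>0$. Monotone convergence and the strong law give (12).

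Suppose that $f$ is unbounded, and put $\ell(x)=\sum_j\lambda_jx_j/(\theta_j^*)^2$. By (1), $S\le T+z+\ell(x)$. A concave $f$ with $f(0)=0$ is subadditive, so

$$f(T)-f(S)\ge-f(z)-f'(0)\ell(x).$$

Choose a compact $B\subset\Theta$ with $P(B)>2/3$, and let $C_B=\max_Bf(S)$. Since $T$ grows quadratically in $(1/\theta_j)_j$, uniformly for $x\in B$, we have $T\ge z$ on $B$ once $z$ exceeds some $M_0$. Almost surely, for all large $n$ and all $z>M_0$,

$$R_n(\theta)\ge\tfrac23f(z)-C_B-\tfrac13f(z)-f'(0)\{\mathbb E\ell(X)+1\}.$$

The right-hand side tends to infinity with $z$, which gives (12).

**Failure when $w$ is nondecreasing but not strictly increasing.** In this case, $w$ is constant on an interval $[t_1,t_2]$ with $0<t_1<t_2$. Take a smooth generator with compact support in $(t_1,t_2)$. For $\theta$ near $\theta^*$, we have $\delta<t_1$, and $T\in[t_1,t_2]$ on the support of $P$. There $f'(T)=w(t_1)T^{-m}$, so (6) gives $\Psi(\theta)=0$. By (4), $R$ also vanishes near $\theta^*$. Statements 2 and 3 both fail.

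**Failure when $w$ is not nondecreasing.** The distributional derivative of the continuous function $w$ is then not nonnegative. Hence there is a generator $g\in C_c^\infty(0,\infty)$ with $\int g'w\,dt>0$.

By Lemma 1, $\int g(S)f(S)\,d\mu=\int g(T)f(T)\,d\mu$. Consequently,

$$R(\theta)=\int\{g(S)-g(T)\}f(T)\,d\mu.$$

Let $\rho=\|\theta-\theta^*\|$ be small, and put $Y=\langle\xi,x-\theta\rangle$. By (3) and Taylor's theorem,

$$g(S)-g(T)=g'(T)(\delta+Y)+\tfrac12g''(T)Y^2+O(\rho^3).$$

The remainder is uniform, and all terms vanish outside a fixed compact set of $x$. Apply Lemma 1 at $\theta$. The term linear in $Y$ integrates to zero, and $\xi^{\rm T}\nabla^2\phi(\theta)^{-1}\xi=2\delta+O(\rho^3)$. We obtain

$$\begin{aligned}R(\theta)&=\frac\delta{\Gamma(m+1)}\int_0^\infty(mt^{m-1}g'+t^mg'')f\,dt+O(\rho^3)\\&=-\frac\delta{\Gamma(m+1)}\int_0^\infty g'w\,dt+O(\rho^3).\end{aligned}$$

Since $\delta\asymp\rho^2$, the point $\theta^*$ is a strict local maximum. Thus statement 3 fails, and $\hat\theta_n$ is inconsistent by the observation at the start of this appendix.

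Finally, $P$ is supported in a compact box. Projection onto that box shows that $R$ attains its minimum over $\Theta$. The minimum is negative, so it gives a second root of $\Psi$, and statement 2 fails. ∎

## Appendix B: Proof of Theorem 5

**Statement 2 implies statement 1.** We have $\int e^{-\alpha d_\phi(x,\theta)}d\mu=C\,\Gamma(m+1)\alpha^{-m}$ for all $\theta$. After normalization, these measures form an exponential family whose natural parameter $\alpha\nabla\phi(\theta)$ ranges over an open set. Differentiating in $\theta$ shows that the mean exists and equals $\theta$. The point $\gamma(u)$ exists as the minimizer of $(1-u)S+uT$, which has compact sublevel sets. The proof of Theorem 1 now applies, up to a constant factor, with $\omega(t)=t^{-m}$.

**Statement 1 implies statement 2.** Taking $\theta=\theta^*$ gives $\int h(S)(x-\theta^*)\,d\mu=0$ for all $h\in C_c^\infty(0,\infty)$. By bounded convergence, the same holds for all $h\in C_c^\infty(\mathbb R)$. Hence, for $F\in C_c^\infty(\mathbb R)$, the integral $\int F(d_\phi(x,\theta))\,d\mu$ has zero gradient in $\theta$.

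It follows that $V(t)=\mu\{d_\phi(\cdot,\theta)\le t\}$ does not depend on $\theta$. The only critical point of $d_\phi(\cdot,\theta)$ is its nondegenerate minimum. So $V$ is smooth with $V'>0$ on $(0,\infty)$, and $V(t)\sim Ct^m$ as $t\to0$.

Fix $\theta^*$ and $v\ne0$. For small $\tau$, define $\theta$ by $\nabla\phi(\theta)=\nabla\phi(\theta^*)+\tau v$. With $Y=\langle v,x-\theta^*\rangle$,

$$T=S-\tau Y+\kappa_2\tau^2/2+\kappa_3\tau^3/6+O(\tau^4).$$

Here $\kappa_i$ is the $i$th derivative of the convex conjugate of $\phi$ at $\nabla\phi(\theta^*)$ in the direction $v$, and $\kappa_2>0$.

Let $N_i$ be the density of the image of $Y^i\mu$ under $S$, extended by zero to $t<0$. Then $N_0=V'$ and $N_1=0$. For each of the two choices of $(h,F)$ below, $\int h(S)F(T)\,d\mu$ is constant for small $\tau$. Its second and third derivatives at $\tau=0$ give

$$\int h\,(F''N_2+\kappa_2F'V')\,dt=0,\qquad\int h\,(F'''N_3-\kappa_3F'V')\,dt=0.$$

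First take $h=1$ and any $F\in C_c^\infty(\mathbb R)$. Then $N_2''=\kappa_2V''$ and $N_3'''=\kappa_3V''$ as distributions on $\mathbb R$. All these functions vanish for $t<0$, so

$$N_2=\kappa_2V,\qquad N_3=\kappa_3W,\qquad\text{where }W(t)=\int_0^tV(s)\,ds.$$

Next take $F'=\omega$ and any $h\in C_c^\infty(0,\infty)$, for which constancy follows from statement 1. We get

$$(\omega V)'=0,\qquad\kappa_3(\omega''W-\omega V')=0.$$

The first equation gives $\omega\propto1/V$.

Suppose that $\kappa_3\ne0$ for some $\theta^*$ and $v$. The second equation becomes

$$\frac{2V'}V-\frac{V''}{V'}=\frac VW,$$

so $V'W/V^2$ is constant. Hence $(W/V)'=1-V'W/V^2$ is constant. Since $0<W/V\le t$, the ratio $W/W'$ is proportional to $t$. Thus $V$ is a multiple of a power of $t$, and its behavior at zero gives $V=Ct^m$.

Otherwise $\kappa_3$ always vanishes, so $\phi$ is quadratic. Compactness of its balls forces $\chi=\mathbb R^d$. The limit of $V(t)/t^m$ at zero is a fixed multiple of the density of $\mu$ at $\theta$, so that density is constant. Again $V=Ct^m$. ∎

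## Appendix C: Lemma

The first two identities below restate the normalization and the mean obtained in [1].

**Lemma 1.** For the inverse divergence, let $\theta\in\Theta$, $v\in\mathbb R^d$ and $T=D(x,\theta)$. For every Borel function $F\ge0$,

$$\int F(T)\,d\mu=\frac1{\Gamma(m)}\int_0^\infty F(t)t^{m-1}dt,\qquad\int F(T)\,x\,d\mu=\theta\int F(T)\,d\mu,$$

$$\int F(T)\langle v,x-\theta\rangle^2d\mu=\frac{v^{\rm T}\nabla^2\phi(\theta)^{-1}v}{\Gamma(m+1)}\int_0^\infty F(t)t^m\,dt.$$

By linearity, the identities also hold for bounded, compactly supported Borel $F$ of either sign.

*Proof.* For $\alpha>0$, the measure $\alpha^me^{-\alpha T}\mu$ is the distribution of independent inverse Gaussian variables with means $\theta_j$ and variances $\theta_j^3/(2\alpha\lambda_j)$. Since $\nabla^2\phi(\theta)=\mathrm{diag}(2\lambda_j/\theta_j^3)$, the identities hold for $F(t)=e^{-\alpha t}$. Uniqueness of the Laplace transform of a measure extends them to every $F\ge0$. ∎
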